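# Instance optimality from one angle and one trace

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen, Dahmen and DeVore asked how many linear measurements of $x\in\mathbb R^N$ are needed to recover it in $\ell_p$, $1\le p\le2$, as accurately as by keeping its $k$ largest entries. We give a short, self-contained proof of both halves of their answer, including the mixed-norm version. The sufficiency of the restricted isometry property comes from the angle between two sparse vectors, with no decomposition into blocks or convex combinations. The lower bound comes from the trace of a projection, with no appeal to Gelfand widths. It reaches the endpoint $n\ge C_0^{-2}k(N/k)^{2-2/p}$, which their paper left open.

**Key Words:** Compressed sensing, best $k$-term approximation, instance optimality, restricted isometry property, null space.

**AMS Subject Classification:** 94A12, 41A46, 15A45

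## 1 Introduction

A signal $x\in\mathbb R^N$ is compressible when it lies close to the set $\Sigma_k$ of vectors with at most $k$ nonzero entries. Writing $\|\cdot\|_p$ for the $\ell_p$ norm, we measure this by

$$\sigma_k(x)_p:=\min_{z\in\Sigma_k}\|x-z\|_p. \tag{1.1}$$

In compressed sensing one sees only $\Phi x$, where $\Phi$ is an $n\times N$ matrix fixed in advance, and one estimates $x$ with a decoder $\Delta:\mathbb R^n\to\mathbb R^N$. Following Cohen, Dahmen and DeVore [7], we call the pair $(\Phi,\Delta)$ *instance optimal* if

$$\|x-\Delta(\Phi x)\|_p\le C_0k^{-s}\sigma_k(x)_q,\qquad x\in\mathbb R^N, \tag{1.2}$$

where $1\le q\le p\le2$ and $s:=1/q-1/p$. The basic case is $p=q$, and $q<p$ is the mixed-norm case. The central question of [7] is the following.

*How many rows must $\Phi$ have for (1.2) to hold with $C_0$ independent of $k$ and $N$?*

The answer is governed by the number

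$$\tilde k:=k(N/k)^{2-2/q}, \tag{1.3}$$

which lies between $k$ and $N$. It involves the *restricted isometry property* (RIP) of Candès and Tao [5]. In the normalization of [7], $\Phi$ has RIP of order $r$ with constant $\delta\in(0,1)$ if

$$(1-\delta)\|z\|_2\le\|\Phi z\|_2\le(1+\delta)\|z\|_2,\qquad z\in\Sigma_r. \tag{1.4}$$

A fractional order is rounded up.

The main result of [7] is spread over several statements, which we cite by their numbers in the version of July 19, 2006. It has two halves.

- **Sufficiency.** RIP of order $2k+\tilde k$, with any $\delta<1$, gives (1.2) for a suitable decoder (Theorems 4.2, 7.2, 8.3). If $p=q=1$, then $\ell_1$ minimization is such a decoder under RIP of order $2k$ with $\delta<1/3$ (Theorem 4.3).
- **Necessity.** Property (1.2) forces $n\ge c\tilde k$ when $p=q=2$ or $q<p$ (Theorems 5.1, 8.4). When $1<p=q<2$, it forces $n\ge c_ak(N/k)^a$ for each $a<2-2/p$ (Theorem 7.3). The endpoint $a=2-2/p$ is left open in Remark 7.4.

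In [7], sufficiency is obtained by cutting a null vector into blocks of decreasing entries and comparing each block with the preceding one. Necessity, except when $p=q=2$, is deduced from Gluskin's lower estimates for Gelfand widths [9], which are quoted without proof.

We shall derive each half from one short lemma. In §2 we bound the large entries of a null vector by applying (1.4) in a single plane. This gives sufficiency for $\ell_1$ minimization in §3 and for general $p,q$ in §4, with constants no larger than those stated in [7]. In §5 we project a sparse vector of signs onto the null space and obtain $n\ge\tilde k/C_0^2$ for all $p,q$ at once. None of these proofs uses an outside result. In §6 we combine them with the usual Gaussian construction and compare them with earlier arguments. The variant in [7, §6], where $\Phi$ is redrawn for each $x$, is a separate question which we do not revisit.

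Throughout, $1\le k\le N$ and, except in §6, $1\le n<N$. We denote the null space of $\Phi$ by $\mathcal N$. The vector $x_T$ equals $x$ on the index set $T$ and vanishes on its complement $T^c$.

## 2 Restricted isometries and the null space of $\Phi$

Our constants are expressed through

$$\kappa:=\frac{1+\delta}{1-\delta},\qquad \theta:=\frac12\Big(\kappa-\frac1\kappa\Big)=\frac{2\delta}{1-\delta^2}. \tag{2.1}$$

Note that $1+\theta\le\kappa$.

**Lemma 2.1** *Let $T$ be an index set and $m\ge1$ an integer. If $\Phi$ has RIP of order $\#T+m$ with constant $\delta$, then*

$$\|\eta_T\|_2\le\theta\,m^{-1/2}\|\eta_{T^c}\|_1,\qquad\eta\in\mathcal N. \tag{2.2}$$

**Proof:** By homogeneity, it suffices to assume $\|\eta_{T^c}\|_1\le m$ and prove $\|\eta_T\|_2\le\theta\sqrt m$. Put $S:=T\cup\{i:|\eta_i|>1\}$, $u:=\eta_S$ and $j:=m-\#(S\setminus T)\ge0$. Then $\eta-u$ belongs to

$$\{v:\ v_S=0,\ \|v\|_\infty\le1,\ \|v\|_1\le j\}.$$

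A linear form $\sum g_iv_i$ is minimized over this set by taking $v_i=-\operatorname{sign}g_i$ at the $j$ indices outside $S$ where $|g_i|$ is largest (at all of them, if there are fewer), and $v_i=0$ elsewhere. Let $w$ be this minimizer for the form $v\mapsto\langle\Phi u,\Phi v\rangle$. Then $u+w\in\Sigma_{\#T+m}$, $\|w\|_2\le\sqrt m$, and

$$\langle\Phi u,\Phi(u+w)\rangle\le\langle\Phi u,\Phi\eta\rangle=0. \tag{2.3}$$

We may suppose $u\neq0$. Let $a,b$ be the unit vectors in the directions of $u$ and $u+w$, and let $\varphi$ be the angle between them. Both $a+b$ and $a-b$ lie in $\Sigma_{\#T+m}$, so (1.4) and (2.3) give

$$(1-\delta)\|a+b\|_2\le\|\Phi(a+b)\|_2\le\|\Phi(a-b)\|_2\le(1+\delta)\|a-b\|_2. \tag{2.4}$$

Thus $\varphi>0$ and $\cot(\varphi/2)=\|a+b\|_2/\|a-b\|_2\le\kappa$. Since $u\perp w$,

$$\frac{\|u\|_2}{\|w\|_2}=\cot\varphi=\frac12\Big(\cot\frac\varphi2-\tan\frac\varphi2\Big)\le\theta.$$

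Hence $\|\eta_T\|_2\le\|u\|_2\le\theta\sqrt m$. $\square$

## 3 The case of $\ell_1$ minimization

We first take $p=q=1$. The passage from the null space to the decoder, here and in §4, is the standard one of [7].

**Theorem 3.1** *Let $\Phi$ have RIP of order $2k$ with constant $\delta<\sqrt2-1$, so that $\theta<1$. Let $\Delta(y)$ minimize $\|z\|_1$ subject to $\Phi z=y$. Then (1.2) holds for $p=q=1$ with $C_0=2(1+\theta)/(1-\theta)$.*

**Proof:** Let $T$ index the $k$ largest entries of $x$ in absolute value, and put $\eta:=\Delta(\Phi x)-x\in\mathcal N$. From $\|x+\eta\|_1\le\|x\|_1$ and the triangle inequality on $T$ and on $T^c$, we get

$$\|\eta_{T^c}\|_1\le\|\eta_T\|_1+2\sigma_k(x)_1.$$

Lemma 2.1 with $m=k$ gives $\|\eta_T\|_1\le\sqrt k\,\|\eta_T\|_2\le\theta\|\eta_{T^c}\|_1$. Therefore $(1-\theta)\|\eta_{T^c}\|_1\le2\sigma_k(x)_1$, while $\|\eta\|_1\le(1+\theta)\|\eta_{T^c}\|_1$. $\square$

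For $\delta<1/3$, the bound $\theta\le\kappa-1$ yields $C_0\le(2+2\delta)/(1-3\delta)$. This is Theorem 4.3 of [7].

## 4 The case $1\le q\le p\le2$: sufficiency

To allow any $\delta<1$, we use the decoder

$$\Delta(y)\in\operatorname*{Argmin}_{\Phi z=y}\sigma_k(z)_q. \tag{4.1}$$

For $y$ in the range of $\Phi$ the minimum is attained, since it is the least of the distances from $0$ to the finitely many affine spaces $\{z_{T^c}:\Phi z=y\}$, $\#T=k$.

**Theorem 4.1** *Let $\Phi$ have RIP of order $2k+\tilde k$ with constant $\delta<1$. Then the decoder (4.1) satisfies (1.2) with*

$$C_0=2^{1/p+1/2}\,\theta+2\,\theta^{1-q/p}. \tag{4.2}$$

**Proof:** Since $\Phi$ is not injective, the hypothesis forces $2k<N$. Let $T$ index the $2k$ largest entries in absolute value of $\eta:=x-\Delta(\Phi x)\in\mathcal N$, and define $\tau$ by $\|\eta_{T^c}\|_q=k^{1/q}\tau$. By (4.1),

$$k^{1/q}\tau=\sigma_{2k}(\eta)_q\le\sigma_k(x)_q+\sigma_k(\Delta(\Phi x))_q\le2\sigma_k(x)_q. \tag{4.3}$$

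Lemma 2.1 with $m=\lceil\tilde k\rceil$ and Hölder's inequality give

$$\|\eta_T\|_2\le\theta\,\tilde k^{-1/2}N^{1-1/q}\|\eta_{T^c}\|_q=\theta\tau\sqrt k .$$

In particular, every entry of $\eta$ outside $T$ is at most $\theta\tau$ in absolute value. It follows that

$$\|\eta_T\|_p\le(2k)^{1/p-1/2}\theta\tau\sqrt k,\qquad\|\eta_{T^c}\|_p^p\le(\theta\tau)^{p-q}\,k\tau^q.$$

Thus $\|\eta\|_p\le(2^{1/p-1/2}\theta+\theta^{1-q/p})\,k^{1/p}\tau$, and we conclude by (4.3). $\square$

When $p=q$, the inequality $1+\theta\le\kappa$ shows that $C_0\le2^{1/p+1/2}\kappa$, the constant of Theorems 4.2 and 7.2 of [7]. In general $\theta^{1-q/p}\le\kappa$, so $C_0\le2^{1/p+3/2}\kappa$, which is below the constant of Theorem 8.3 there. The decoder in that last theorem is misprinted, as explained in Remark 6.2.

## 5 The case $1\le q\le p\le2$: necessity

When $n$ is small, the null space contains a vector concentrated on $k$ coordinates. The next lemma makes this quantitative.

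**Lemma 5.1** *Let $\Phi$ be any $n\times N$ matrix such that*

$$\|\eta\|_p\le Ck^{-s}\|\eta_{T^c}\|_q,\qquad\eta\in\mathcal N,\quad\#T=k. \tag{5.1}$$

*Then $n\ge\tilde k/C^2$.*

**Proof:** Put $d:=n/N<1$. The orthogonal projection $P$ onto $\mathcal N$ has trace at least $N(1-d)$. Let $T$ index its $k$ largest diagonal entries. The average of $\|Px\|_2^2=\langle Px,x\rangle$ over the vectors $x$ equal to $\pm1$ on $T$ and to $0$ elsewhere is $\sum_{i\in T}P_{ii}\ge k(1-d)$. Choose such an $x$ with $\|Px\|_2^2\ge k(1-d)$. The unit vector $\eta:=Px/\|Px\|_2\in\mathcal N$ then satisfies

$$\|\eta_T\|_1\ge\langle x,\eta\rangle=\|Px\|_2\ge\sqrt{k(1-d)}.$$

Hence $\|\eta_T\|_2^2\ge1-d$ and $\|\eta_{T^c}\|_2^2\le d$. By Hölder's inequality,

$$\|\eta_T\|_p^2\ge k^{2/p-2}\|\eta_T\|_1^2\ge k^{2/p-1}(1-d),\qquad\|\eta_{T^c}\|_p^2\le N^{2/p-1}d.$$

On the other hand, (5.1) and Hölder's inequality give $\|\eta\|_p\le C(N/k)^s\|\eta_{T^c}\|_p$, so that $\eta_{T^c}\ne0$. Since $p\le2$, we have $\|\eta\|_p^2\ge\|\eta_T\|_p^2+\|\eta_{T^c}\|_p^2$, and therefore

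$$C^2\Big(\frac Nk\Big)^{2s}\ge1+\Big(\frac kN\Big)^{2/p-1}\frac{1-d}{d}\ge\Big(\frac kN\Big)^{2/p-1}\frac1d .$$

This says that $C^2n\ge N(k/N)^{2/q-1}=\tilde k$. $\square$

**Theorem 5.2** *Every pair $(\Phi,\Delta)$ satisfying (1.2) has*

$$n\ge C_0^{-2}\,k\,(N/k)^{2-2/q}. \tag{5.2}$$

**Proof:** Let $\eta\in\mathcal N$ and $\#T=k$. By (1.2), the vector $-\eta_T\in\Sigma_k$ is decoded exactly. It has the same measurements as $\eta_{T^c}$, so $\Delta(\Phi\eta_{T^c})=-\eta_T$. Applying (1.2) to $x=\eta_{T^c}$ now gives (5.1) with $C=C_0$. $\square$

For $p=q=2$ we recover $N\le C_0^2n$, which is Theorem 5.1 of [7] with its constant. For $1<p=q<2$ we obtain Theorem 7.3 of [7] together with the endpoint proposed in its Remark 7.4. For $q<p$ we obtain Theorem 8.4 of [7].

**Remark 5.3** In that last theorem the factor in front of $\tilde k$ is written as $(C_1/C_0)^\gamma$, where $\gamma:=(2/q-1)/s\ge2$ and $C_1$ is an unspecified width constant. This form also follows, with $C_1=1/3$. For $C_0\ge1/3$ it is weaker than (5.2).

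For $C_0<1/3$, put $\varepsilon:=C_0k^{-s}$ and $l:=\lfloor(2\varepsilon)^{-1/s}\rfloor\ge1$. By (5.1), $\|\eta\|_p\le\varepsilon\|\eta\|_q$ on $\mathcal N$. Hence for $\#T\le l$,

$$\|\eta\|_p\le\varepsilon l^s\|\eta_T\|_p+\varepsilon\|\eta_{T^c}\|_q\le\tfrac12\|\eta\|_p+\tfrac12l^{-s}\|\eta_{T^c}\|_q.$$

Since $\mathcal N\ne\{0\}$, this forces $l<N$, and (5.1) holds with $(l,1)$ in place of $(k,C)$. Lemma 5.1 gives $n\ge(l/k)^{s\gamma}\tilde k$. Finally, $(l/k)^s\ge2^{-s}/(2C_0)\ge1/(3C_0)$.

## 6 The number of measurements

Let $n^*\le N$ be the least number of rows for which some pair $(\Phi,\Delta)$ satisfies (1.2). We can now answer the question of §1.

**Corollary 6.1** *For each $C_0>2$ there is a constant $c$, depending only on $C_0$, such that for all $k\le N$ and $1\le q\le p\le2$,*

$$C_0^{-2}\,\tilde k\le n^*\le c\,\tilde k\log(eN/\tilde k). \tag{6.1}$$

**Proof:** The lower bound is Theorem 5.2 if $n^*<N$, and is trivial otherwise. For the upper bound, fix $\delta$ so small that (4.2) is at most the given $C_0$ for all $p,q$. Put $r:=2k+\lceil\tilde k\rceil$, so that $\tilde k\le r\le4\tilde k$, and $n:=\lfloor c\tilde k\log(eN/\tilde k)\rfloor$ with $c\ge4$. If $n\ge N$, the identity matrix will do. Otherwise $r<N$, and by Theorem 4.1 we need only an $n\times N$ matrix with RIP of order $r$.

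For completeness we recall the usual construction [2], which [7] quotes. It rests on two textbook facts.

- If $\Phi$ has independent centered Gaussian entries of variance $1/n$ and $\|z\|_2=1$, then $|\|\Phi z\|_2^2-1|>t$ has probability at most $2e^{-nt^2/8}$ for $0<t<1$ [14, Example 2.11].
- The unit sphere of $\mathbb R^r$ contains a set $Z$ of at most $9^r$ points such that every symmetric matrix $A$ has spectral norm at most $2\max_{z\in Z}|\langle Az,z\rangle|$ [13, Lemmas 5.2 and 5.4].

Take $t=\delta/2$ and $A=B^tB-I$, where $B$ runs over the $\binom Nr\le(eN/r)^r$ submatrices formed by $r$ columns of $\Phi$. Then (1.4) fails with probability at most $2(9eN/r)^re^{-n\delta^2/32}$, which is less than $1$ for $c$ large enough. $\square$

**Remark 6.2** Theorem 8.3 of [7] is printed with the decoder that minimizes $\sigma_k(z)_p$. Its null space argument requires $\sigma_k(z)_q$, as in (4.1), and the printed version is false. Indeed, take $p=2$, $q=1$ and $n\le N/4$. Some coordinate vector $e_j$ has $\|e_j-Pe_j\|_2^2\le n/N\le1/4$. Let $x$ be a sum of $k+1$ distinct coordinate vectors including $e_j$. Comparison with $x-Pe_j$ shows that the printed decoder returns a vector $z$ with $\sigma_k(z)_2\le1/2$. As $\sigma_k(x)_2=\sigma_k(x)_1=1$, we get $\|x-z\|_2\ge1/2$, contrary to (1.2) for large $k$.

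We end by relating the two lemmas to earlier work.

The block argument of [7] is short, but it does not reach the constants stated there. The proofs of Lemmas 4.1 and 7.1 in the 2006 version estimate $\eta_T$, whereas their conclusions concern all of $\eta$. Restoring the missing term enlarges the constants in Theorems 4.2 and 7.2 and leaves Theorem 4.3 unproved. Sections 3 and 4 establish these three statements as printed.

Later papers usually impose RIP on squared norms. After rescaling $\Phi$, their constant is $\delta'=2\delta/(1+\delta^2)$, so the hypothesis $\delta<1/3$ of [7] reads $\delta'<3/5$. The short textbook block proof covers $\delta'<1/3$ [8, Theorem 6.9], and a more delicate one by Andersson and Strömberg [1] covers $\delta'<4/\sqrt{41}$. Maurey's sampling method, as used by Oliveira [12] and by Lecué and Mendelson [11], avoids blocks, but the recovery theorem of [11] needs an order of about $4\kappa^2k$.

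The work closest to Lemma 2.1 is that of Cai and Zhang [4]. They obtained the sharp condition $\delta'<1/\sqrt2$, which is the condition of Theorem 3.1, and the step of moving the large entries into $S$ is theirs. The constant in (2.2) also appears in the recent paper [16]. What we contribute to this lemma is its proof. Cai and Zhang show by induction that the remaining tail is a convex combination of sparse vectors (see also Xu and Xu [15]), and then sum over this family in a quadratic identity with two tuned parameters. Here one explicit vector $w$ replaces the family, and (2.4) replaces the identity. The angle bound in (2.4) is the right-angle case of Wielandt's inequality [10, §7.4]. Angles under RIP were also studied by Chang and Wu [6].

In Lemma 5.1, the use of the trace comes from Theorem 5.1 of [7], which treats $k=1$ and $p=q=2$. That argument was extended to other signal models, still in $\ell_2$, by Bourrier et al. [3]. Averaging over sparse vectors of signs is the device behind Gluskin's width estimates [9]. Applying it directly to the projection onto $\mathcal N$ removes the widths from the proof, and with them the auxiliary exponent responsible for the loss in [7, Theorem 7.3]. We are not aware of an earlier statement of (5.2) for $1<p=q<2$.
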